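# The Worst Way to Switch Between Stable Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider real scalar autoregressions of order $d$ that switch among components whose characteristic roots have modulus at most $\rho$. We prove that, for every prescribed set of switching times and at every horizon, the impulse response is largest in modulus when the model alternates between the polynomials $(1-\rho B)^d$ and $(1+\rho B)^d$.

This determines how far stability conditions based on the largest component root can be improved. For Gaussian mixtures with positive, continuous, state dependent weights and switching probability at most $p$, we identify the sharp root radius for geometric ergodicity and for the existence of each moment. The radius for a finite mean is $\omega^{-1}\tan(d^{-1}\arctan\omega)$, where $\omega^2=2p-1$. For constant weights it is $1/d$. We also give an exact dwell time criterion.

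KEY WORDS: Mixtures of autoregressions, regime switching, extremal problems, dwell time, moments, stochastic stability.

AMS Subject Classifications: Primary 62M10; Secondary 60J05, 93C30.

## 1 Introduction

Fix $d\ge2$ and $m\ge1$, and write $\mathbb X_t=(X_t,\dots,X_{t-d+1})$. The models of this paper have the form

$$X_t=\sum_{k=1}^d\theta_{I_t,k}X_{t-k}+\theta_{I_t,0}+\sigma_{I_t}\varepsilon_t,\qquad \mathbb P(I_t=j\mid\text{past})=g_j(I_{t-1},\mathbb X_{t-1}).\tag{1.1}$$

Here $I_t\in\{1,\dots,m\}$, each $\sigma_j$ is positive, and $\varepsilon_t$ is standard Normal and independent of $I_t$ and the past. The weights $g_j$ are positive and continuous, and sum to one.

When the weights are multinomial logits of the lag vector alone, (1.1) is the MixAR$(m,d)$ model of Zeevi, Meir and Adler [19]. Constant weights give the mixture autoregression of [17]. Weights depending only on $I_{t-1}$ give regime switching models [9], and dependence on both arguments is in the spirit of [4].

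Let $B$ be the backward shift, and let $\mathcal S_d(\rho)$ be the set of polynomials $\prod_{i=1}^d(1-z_iB)$ with real coefficients and all $|z_i|\le\rho$. The $z_i$ may be complex. We say that (1.1) has *root radius at most $\rho$* if each component polynomial $1-\sum_{k=1}^d\theta_{j,k}B^k$ lies in $\mathcal S_d(\rho)$. It has *switching probability at most $p$* if $g_i(i,\mathbf x)\ge1-p$ for all $i$ and $\mathbf x$. The value $p=1$ imposes no restriction.

It is observed in [19] that, with one lag, stable components make a stable mixture. For more lags, Theorem 3.2 there requires the equivalent of $\sum_{k=1}^d\max_j|\theta_{j,k}|<1$, a condition which its authors suspect of being too strong. It covers all models of root radius at most $\rho$ precisely when

$$\rho<2^{1/d}-1.\tag{1.2}$$

Some restriction is needed, since mixing stable components can produce an unstable process [1, 7]. We ask what the right restriction is, and how much it relaxes when components persist or when the weights ignore the state.

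Other work gives criteria for a specified list of components. These use a joint spectral radius when switching depends on the state [5, 10, 11], and a Lyapunov exponent or a moment operator when it is exogenous [7, 18]. Our question requires maximizing such quantities over all lists, of any length, and over all permitted switching mechanisms. We do so by a pathwise comparison, which reduces the problem to two explicit components.

Section 2 states the comparison theorem and deduces the dwell time criterion. Section 3 gives the sharp radii and the examples showing that they cannot be enlarged. Section 4 contains some numerical values. The proofs are collected in the Appendix.

## 2 The extremal model

Given polynomials $P_1,P_2,\ldots\in\mathcal S_d(\rho)$, their *impulse response* is the sequence defined by

$$x_t=0\quad(t<0),\qquad x_0=1,\qquad P_t(B)x_t=0\quad(t\ge1).\tag{2.1}$$

Fix a set $\Sigma\subset\{2,3,\dots\}$ of permitted switching times. The *extremal sequence* begins with $P_1^*=(1-\rho B)^d$. It changes between $(1-\rho B)^d$ and $(1+\rho B)^d$ at each time in $\Sigma$, and at no other time. Denote its impulse response by $x_t^*$.

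To describe $x^*_t$, introduce the $d\times d$ matrices

$$\mathbf L=\begin{bmatrix}1&&&\\2&1&&\\ \vdots&\ddots&\ddots&\\2&\cdots&2&1\end{bmatrix},\qquad \mathbf J=\big(\mathbb 1\{i+k=d+1\}\big)_{k,i}.$$

Thus $\mathbf J$ reverses coordinates and $\mathbf L^T=\mathbf{JLJ}$. Let $\mathbf 1$ be the vector of ones and let $\beta_k=2^{1-d}\binom{d-1}{k-1}$. Norms are Euclidean norms and the associated operator norms.

**Theorem 2.1** *Let $\rho>0$. Suppose that $P_t\in\mathcal S_d(\rho)$ for all $t$, and that $P_t=P_{t-1}$ for every $t\ge2$ outside $\Sigma$. Then, for all $t\ge0$,*

$$|x_t|\le|x_t^*|=\rho^t\,\boldsymbol\beta^T\mathbf N_t\cdots\mathbf N_1\mathbf 1,\tag{2.2}$$

*where $\mathbf N_s=\mathbf{LJ}$ for $s\in\Sigma$ and $\mathbf N_s=\mathbf L$ otherwise.*

The matrices are non-negative, so the right side of (2.2) is comparable to $\rho^t\|\mathbf N_t\cdots\mathbf N_1\|$, with constants depending only on $d$.

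The two extreme choices of $\Sigma$ have antecedents. For $\Sigma=\emptyset$, the theorem is the elementary fact that equal roots give the largest response; see [15] for related peak estimates. When every time is permitted, it is a finite order counterpart of work of Schoenberg [16]. He showed that an entire function of exponential type less than $\pi/4$ vanishes identically if it and each of its derivatives have a zero in $[-1,1]$. Our majorants are discrete versions of the iterated integrals used there and in Bernstein's theory of regularly monotonic functions [2].

We also use the observation of Fam and Meditch [6] that the convex hull of $\mathcal S_d(\rho)$ is a simplex. For general $\Sigma$, however, one cannot simply pass to its vertices. A component held for several steps enters the response non-linearly, and the simplex contains polynomials with roots far outside the prescribed disc. The main work is to retain the information in the roots, including complex ones, over a whole holding period.

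It is a standard principle that sufficiently slow switching preserves stability [13, 14]. Theorem 2.1 says exactly how long the holding periods must be.

**Corollary 2.2** *Fix an integer $\tau\ge1$, and consider all sequences in $\mathcal S_d(\rho)$ whose changes are at least $\tau$ steps apart. Their impulse responses satisfy a common bound $|x_t|\le Cr^t$, with $r<1$, if and only if*

$$\rho^n\|\mathbf L^n\|<1\qquad\text{for }\tau\le n<2\tau.$$

For $d=2$ this reduces to $\rho^\tau(\tau+\sqrt{\tau^2+1})<1$.

## 3 Stationarity and ergodicity

Fix $p\in(0,1]$. From now on let the $\mathbf N_t$ be independent, equal to $\mathbf{LJ}$ with probability $p$ and to $\mathbf L$ otherwise. Define

$$\rho_q(d,p)=\lim_{n\to\infty}\big(\mathbb E\|\mathbf N_n\cdots\mathbf N_1\|^q\big)^{-1/(qn)},\qquad q>0,$$

$$\rho_0(d,p)=\lim_{n\to\infty}\exp\Big(-\frac1n\mathbb E\log\|\mathbf N_n\cdots\mathbf N_1\|\Big).$$

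By subadditivity, both limits exist and are suprema over $n$. Interchanging suprema shows that $\rho_q\uparrow\rho_0$ as $q\downarrow0$.

We call (1.1) *geometrically ergodic* if the chain $(I_t,\mathbb X_t)$ has a unique stationary law, to which it converges geometrically in total variation from every initial state.

**Theorem 3.1** *Let (1.1) have root radius at most $\rho$ and switching probability at most $p$. If $\rho<\rho_0(d,p)$, then it is geometrically ergodic. If $\rho<\rho_q(d,p)$ for some $q>0$, then in addition $\mathbb E|X_t|^q<\infty$ under the stationary law.*

None of these radii can be increased.

**Theorem 3.2** *(i) Let $0<p<1$. Take the two components $(1\pm\rho B)^d$, with zero intercepts and unit variances, and switch with constant probability $p$. If $\rho>\rho_0(d,p)$, there is no stationary law. If $q>0$ and $\rho>\rho_q(d,p)$, there is no stationary law with a finite $q$-th moment.*

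*(ii) If $\rho>\rho_0(d,1)$, there is a* MixAR$(4,d)$ *model, with logit weights and root radius $\rho$, that has no stationary law. From every initial state, $\|\mathbb X_t\|$ grows exponentially with positive probability.*

For $p<1$, then, neither additional components nor feedback from the state can produce a smaller critical radius than a symmetric two state Markov chain does. Several of the radii can be evaluated.

**Proposition 3.3** *(i) For integer $q\ge1$, the number $\rho_q(d,p)^{-q}$ is the spectral radius of $(1-p)\mathbf L^{\otimes q}+p(\mathbf{LJ})^{\otimes q}$. In particular,*

$$\rho_1(d,p)=\begin{cases}\dfrac{\tanh\big(d^{-1}\operatorname{artanh}\sqrt{1-2p}\big)}{\sqrt{1-2p}},&0<p<\frac12,\\[2ex]1/d,&p=\frac12,\\[1ex]\dfrac{\tan\big(d^{-1}\arctan\sqrt{2p-1}\big)}{\sqrt{2p-1}},&\frac12<p\le1.\end{cases}\tag{3.1}$$

*(ii) For all $q\ge0$, $\rho_q(d,1)=\|\mathbf L\|^{-1}=\tan(\pi/(4d))$.*

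*(iii) For fixed $d$, as $p\to0$, $\;-\log\rho_0(d,p)=(d-1)\,p\log(1/p)+O(p)$.*

A mixture with many components and constant weights may switch at almost every step. Nevertheless, its mean exists up to the radius associated with $p=1/2$.

**Theorem 3.4** *Every model (1.1) with constant weights and root radius at most $\rho<1/d$ is geometrically ergodic and has a finite stationary mean. For each $\rho>1/d$, there is a model with two components, equal constant weights and root radius $\rho$ that has no stationary law with a finite mean.*

We do not treat the boundary cases $\rho=\rho_q$, and we have no closed form for $\rho_0$ when $p<1$. For constant weights, only the radius for the mean is determined here.

## 4 Numerical Examples

To illustrate Theorem 2.1, take $d=3$, $\rho=1$ and $\Sigma=\{2\}$. The extremal response begins $1,3,-12,26,-45$. Replacing every coefficient by its largest modulus, as in [19], gives the bounds $1,3,12,46,177$. The first sequence grows quadratically in modulus, and the second exponentially.

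Table 1 compares (3.1) with (1.2). The lags 6 and 12 are those fitted in [19] to the lynx and sunspot series.

| $d$ | Bound (1.2) | $p=1$ | $p=1/2$, or constant weights | $p=0.1$ | $p=0.01$ |
|---|---|---|---|---|---|
| 2 | 0.414 | 0.414 | 0.500 | 0.691 | 0.876 |
| 6 | 0.122 | 0.132 | 0.167 | 0.264 | 0.418 |
| 12 | 0.059 | 0.066 | 0.083 | 0.134 | 0.219 |

*Table 1: The bound (1.2), and the sharp radii for geometric ergodicity with a finite mean.*

For unrestricted logit weights, (1.2) is optimal when $d=2$, and the possible improvement tends to the factor $\pi/(4\log2)\approx1.133$ as $d\to\infty$. A substantially better radius therefore requires an assumption on the weights. These are worst case values, and a particular model with larger roots may well be stable.

## A Proofs of Theorems

**Proof of Theorem 2.1:** Replacing $x_t$ by $\rho^{-t}x_t$, we may take $\rho=1$. Write $\mathcal S_k=\mathcal S_k(1)$.

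There are four steps. Step 1 represents polynomials as measures and the state as a function on $\{0,\dots,d\}$. Step 2 introduces a comparison between polynomials that respects products, and verifies it on linear and quadratic factors. Step 3 uses it to carry a bound through a holding period. Step 4 restores the hypothesis needed to begin the next period.

**Step 1: Polynomials as measures.** The polynomials

$$V_j^k=(1+B)^j(1-B)^{k-j},\qquad 0\le j\le k,$$

form a basis for the real polynomials of degree at most $k$. We identify such a polynomial $Q$ with the signed measure on $\{0,\dots,k\}$ given by its coefficients in this basis. We write $\langle\phi,Q\rangle$ for the integral of a function $\phi$. The order $k$ will be clear from the context.

The total mass of $Q$ is $Q(0)$. Multiplication of polynomials corresponds to convolution, with the orders adding. The polynomial $\check Q(B)=Q(-B)$ is the reflection of $Q$ under $j\mapsto k-j$.

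Every $P\in\mathcal S_k$ is a product of factors $1+\zeta B$, with $\zeta$ real, and factors $(1+\zeta B)(1+\bar\zeta B)$, where $|\zeta|\le1$. These have orders one and two, and measures

$$\Big(\frac{1-\zeta}2,\frac{1+\zeta}2\Big),\qquad\Big(\frac{|1-\zeta|^2}4,\frac{1-|\zeta|^2}2,\frac{|1+\zeta|^2}4\Big).$$

Hence $P$ is a probability measure, as in [6].

Define $(\mathcal T\phi)(j)=\sum_{i=1}^j[\phi(i-1)+\phi(i)]$. The identities

$$V_j^k+V_{j-1}^k=2V_{j-1}^{k-1},\qquad V_j^k-V_{j-1}^k=2BV_{j-1}^{k-1}\tag{A.1}$$

give

$$\langle\mathcal T\phi,BE\rangle=\langle\phi,E\rangle\quad(\deg E<k),\qquad\langle\mathcal T\phi,V_0^k\rangle=0.\tag{A.2}$$

For the sequence (2.1), put $F_t(Q)=Q(B)x_t$. Then

$$F_0(Q)=Q(0),\qquad F_t(BE)=F_{t-1}(E),\qquad F_t(P_t)=0\quad(t\ge1).$$

Let $u_k(t)=F_t(V_{k-1}^{d-1})$ for $1\le k\le d$. Then $\mathbf u(0)=\mathbf 1$, and $x_t=\boldsymbol\beta^T\mathbf u(t)$ by the binomial theorem. By (A.1),

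$$F_t(V_j^d)=F_t(V_0^d)+2\sum_{i\le j}u_i(t-1),$$

and $u_k(t)$ is the average of these values at $j=k-1$ and $j=k$. Eliminating $F_t(V_0^d)$ by means of $F_t(P_t)=0$, we obtain

$$\mathbf u(t)=\mathbf A(P_t)\mathbf u(t-1),\qquad \mathbf A(P)_{ki}=\operatorname{sgn}(k-i)+G_i(P).\tag{A.3}$$

Here $G_i(P)=1-2\mathbb P(Z\ge i)$, where $Z$ has law $P$. In particular $\mathbf A(V_0^d)=\mathbf L$ and $\mathbf A(V_d^d)=-\mathbf{JLJ}$. Since $\mathbf J^2=\mathbf I$ and $\mathbf J\boldsymbol\beta=\boldsymbol\beta$, the equality in (2.2) follows.

Now define functions on $\{0,\dots,d\}$ by $h_0\equiv1$ and

$$h_t(j)=\begin{cases}\mathcal Th_{t-1}(d)-\mathcal Th_{t-1}(d-j),&t\in\Sigma,\\ \mathcal Th_{t-1}(j),&t\notin\Sigma.\end{cases}$$

All the $h_t$ are non-negative and non-decreasing. Thus $\mathcal Th_t$ is convex, and $h_t$ is concave for $t\in\Sigma$. Also $h_1(j)=2j$.

The vector with entries $\frac12[h_t(k-1)+h_t(k)]$ starts at $\mathbf 1$ and is multiplied by $\mathbf N_t$ at step $t$. Consequently $|x_t^*|=\langle h_t,1\rangle$, where $1$ is the constant polynomial. It remains to prove that

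$$|F_t(1)|\le\langle h_t,1\rangle.\tag{A.4}$$

**Step 2: Admissible pairs.** Fix $P\in\mathcal S_k$. Consider pairs $(Q,R)$ of polynomials of degree at most $k$ in which $R$ is a non-negative measure.

Call the pair *coupled* if there is a signed measure $\kappa$ on $\{0,\dots,k\}^2$, with marginals $Q$ and $Q(0)P$, such that

$$\sum_{i,j}|\kappa(i,j)|\,\phi(|i-j|)\le\langle\phi,R\rangle\tag{A.5}$$

for every non-negative, non-decreasing, concave $\phi$. Taking $\phi\equiv1$ gives $|Q(0)|\le R(0)$. If the pairs $(Q_l,R_l)$ are coupled and $|c_l|\le c_l'$, then

$$\Big(\sum_l c_lQ_l,\ \sum_l c_l'R_l\Big)\quad\text{is coupled.}\tag{A.6}$$

The *successor* of $(Q,R)$ is the pair

$$Q'=\frac{Q-Q(0)P}{B},\qquad R^\circ=\frac{R-R(0)V_0^k}{B},$$

again regarded as having order $k$. By (A.2), $\langle\phi,R^\circ\rangle=\langle\mathcal T\phi,R\rangle$, so $R^\circ$ is non-negative. Call a pair *admissible for $P$* if it and all its iterated successors are coupled.

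**Lemma A.1** *If $(Q_l,R_l)$ is admissible for $P^{(l)}\in\mathcal S_{k_l}$, $l=1,2$, then $(Q_1Q_2,R_1R_2)$ is admissible for $P^{(1)}P^{(2)}$.*

*Proof.* The convolution $\kappa_1*\kappa_2$ has the required marginals, and

$$\phi(|i_1+i_2-j_1-j_2|)\le\phi(|i_1-j_1|+|i_2-j_2|).$$

Shifts of $\phi$ are again test functions. Applying (A.5) in each variable in turn therefore shows that every product of admissible pairs is coupled. Next,

$$(Q_1Q_2)'=Q_1Q_2'+Q_2(0)\,Q_1'P^{(2)},\qquad (R_1R_2)^\circ=R_1R_2^\circ+R_2(0)\,R_1^\circ V_0^{k_2}.$$

The pair $(P^{(2)},V_0^{k_2})$ is admissible, since the diagonal coupling works and its successor is zero. As $|Q_2(0)|\le R_2(0)$, the successor of a product of admissible pairs is a combination, of the type in (A.6), of such products. By linearity the same holds for every iterated successor, and so all of them are coupled. ∎

**Lemma A.2** *For $k\ge1$ and $P\in\mathcal S_k$, the following pairs are admissible, for all possible $j$:*

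$$\begin{array}{lll}\text{(a) }(1,1),&\text{(b) }(P,V_0^k),&\text{(c) }(V_0^k,P),\\[1ex] \text{(d) }(V_k^k,\check P),\quad&\text{(e) }(V_j^k,V_k^k),\quad&\text{(f) }(V_j^{k-1},V_{k-1}^{k-1}).\end{array}$$

*Proof.* Factor $P$ as in Step 1. Each of (a)–(e) is a product of pairs of the same type for the factors. A pair of type (f) is a product of one pair of type (f) and pairs of type (e). By Lemma A.1, there are two cases to consider.

**Case (i): $P=1+\zeta B$.** Each listed pair has the form $(1+wB,\,1+vB)$ with $|w|,|v|\le1$ and $|w-\zeta|\le1+v$. A maximal coupling of $1+wB$ and $P$ has mismatch probability $|w-\zeta|/2$. This is at most $(1+v)/2$, the mass of $1+vB$ at $1$, so the pair is coupled.

Its iterated successors are the constant pairs $((-\zeta)^n(w-\zeta),\,1+v)$, $n\ge0$. These are coupled by (A.6), because $(1,1)$ is.

**Case (ii): $P=1+aB+bB^2$, with $a=\zeta+\bar\zeta$ and $b=|\zeta|^2$.** Let $\mathcal F$ be the family of pairs $(e_0+e_1B,\ r_0+r_1B)$ satisfying

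$$\max(|e_0|,|e_1|,|r_1|)\le r_0,\qquad|e_1-\zeta e_0|\le r_0+r_1.\tag{A.7}$$

The successor of such a pair has coefficients

$$e_0'=e_1-ae_0,\qquad e_1'=-be_0,\qquad r_0^\circ=2r_0+r_1,\qquad r_1^\circ=-r_0.$$

Since

$$e_0'=(e_1-\zeta e_0)-\bar\zeta e_0,\qquad e_1'-\zeta e_0'=-\zeta(e_1-\zeta e_0),$$

the successor also satisfies (A.7). So all pairs in $\mathcal F$ are admissible, once we show that they are coupled.

The measure of $r_0+r_1B$, in order two, is $\frac14(r_0-r_1,\,2r_0,\,r_0+r_1)$. Thus

$$\langle\phi,r_0+r_1B\rangle=\frac{r_0}2[\phi(0)+\phi(1)]+\frac{r_0+r_1}4[\phi(2)-\phi(0)].\tag{A.8}$$

First take $Q=1+wB$ with $|w|\le1$, and put $\eta=|w-\zeta|\le2$. Both $Q$ and $P$ are probability measures. Their difference is

$$\Delta=\tfrac14\big(-(w-a)-b,\ 2b,\ (w-a)-b\big).$$

Under a maximal coupling on three points, the distance $D=|i-j|$ satisfies $\mathbb P(D\ge1)=\max_i|\Delta_i|$ and $\mathbb ED=|\Delta_0|+|\Delta_2|$. Since $|w-a|\le1+\eta$ and $0\le b\le1$,

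$$\mathbb P(D\ge1)\le\frac{2+\eta}4,\qquad \mathbb ED=\frac{\max(|w-a|,b)}2\le\frac{1+\eta}2.$$

These bounds are the corresponding quantities for the probability measure $1+(\eta-1)B$. Every test function on $\{0,1,2\}$ is a non-negative combination of $1$, $\min(j,1)$ and $j$. Hence $(1+wB,\ 1+(\eta-1)B)$ is coupled.

The pair $(B,\,1-B)$ is also coupled, by $\kappa=\frac14(\delta_{(2,1)}-\delta_{(0,1)})$.

For a general pair in $\mathcal F$, let $w$ be the point of $[-1,1]$ nearest to $e_1/e_0$, with $w=0$ if $e_0=0$. Write $e_0+e_1B=e_0(1+wB)+cB$. Then

$$|e_0|+|c|=\max(|e_0|,|e_1|)\le r_0,\qquad|e_0|\,|w-\zeta|\le|e_1-\zeta e_0|\le r_0+r_1,$$

where the second chain uses $|\operatorname{Re}\zeta|\le1$. Combining the two special pairs by (A.6), and using (A.8), shows that the given pair is coupled.

We now check the list. Pairs (a) and (f) belong to $\mathcal F$, and (b) was treated in Lemma A.1. In (c), (d) and (e), $Q$ is a point mass, and the product coupling satisfies (A.5). It suffices to show that the successors of these pairs lie in $\mathcal F$.

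Write $Q=(1+w_1B)(1+w_2B)$ with $w_l=\pm1$. The coefficients of $Q'$ satisfy

$$e_0=w_1+w_2-a,\qquad e_1=w_1w_2-b,\qquad e_1-\zeta e_0=(w_1-\zeta)(w_2-\zeta).$$

In (e), $R^\circ=4$ and (A.7) is immediate. In (c) and (d), with upper and lower signs respectively, $R^\circ$ has coefficients $r_0=2\pm a$ and $r_1=b-1$. Then

$$r_0+r_1=|1\pm\zeta|^2=|e_1-\zeta e_0|,\qquad |e_0|=r_0,\qquad |e_1|=|r_1|\le r_0,$$

which gives (A.7). ∎

**Step 3: A holding period.** Let $s\in\Sigma\cup\{1\}$, and suppose that

$$|F_s(V_i^d)-F_s(V_j^d)|\le h_s(|i-j|)\qquad\text{for all }i,j.\tag{A.9}$$

By (A.1), this holds with equality for $s=1$. Let $P=P_s$, and let $t\ge s$ be such that $(s,t]\cap\Sigma=\emptyset$. We claim that

$$|F_t(Q)|\le\langle h_t,R\rangle\qquad\text{for every }(Q,R)\text{ admissible for }P.\tag{A.10}$$

For $t=s$, the relation $F_s(P)=0$ gives

$$F_s(Q)=\sum_{i,j}\kappa(i,j)\,[F_s(V_i^d)-F_s(V_j^d)].$$

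Since $h_s$ is concave, (A.9) and (A.5) yield the claim. For $t>s$ we have $F_t(Q)=F_{t-1}(Q')$ and $\langle h_t,R\rangle=\langle h_{t-1},R^\circ\rangle$, so it follows by induction.

Taking the pair (a) in (A.10) proves (A.4) throughout the holding period.

**Step 4: The next switch.** Suppose that (A.10) holds and $t+1\in\Sigma$. Put $H=\mathcal Th_t$, fix $i<j$, and let $r=j-i$. To obtain (A.9) at time $t+1$, we must show that

$$|F_{t+1}(V_j^d)-F_{t+1}(V_i^d)|\le H(d)-H(d-r).\tag{A.11}$$

The factors of $P$ have orders one and two. We can therefore write $P=P^{(1)}P^{(2)}$ with $P^{(1)}\in\mathcal S_k$ and $P^{(2)}\in\mathcal S_{d-k}$, for some $k\in\{r-1,r\}$. A factor of order zero is the constant $1$. Let $Z$ have law $P^{(1)}$, and set

$$W=V_i^{d-r},\qquad W_\pm=(1\pm B)^{r-k}W.$$

Then $W_\pm$ are basis polynomials of order $d-k$, and

$$V_j^d-V_i^d=(V_k^k-P^{(1)})W_+-(V_0^k-P^{(1)})W_-+P^{(1)}(W_+-W_-).\tag{A.12}$$

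If $k=0$, the first two terms vanish. Otherwise, multiply the successor of (c) for $P^{(1)}$ by the pair $(W_-,V_{d-k}^{d-k})$, of type (e) for $P^{(2)}$. The product is admissible by Lemma A.1. Hence (A.10) and (A.2) give

$$\begin{aligned}|F_{t+1}((V_0^k-P^{(1)})W_-)|&=|F_t((V_0^k)'W_-)|\\&\le\langle H,(P^{(1)}-V_0^k)V_{d-k}^{d-k}\rangle\\&=\mathbb EH(d-k+Z)-H(d-k).\end{aligned}$$

The same argument with (d) gives

$$|F_{t+1}((V_k^k-P^{(1)})W_+)|\le\mathbb EH(d-Z)-H(d-k).$$

Since $H$ is convex and $0\le Z\le k$, the sum of these two bounds is at most $H(d)-H(d-k)$.

If $k=r$, the last term in (A.12) vanishes and (A.11) follows. If $k=r-1$, that term is $2BP^{(1)}W$. Using (b) for $P^{(1)}$ and (f) for $P^{(2)}$, we find

$$|F_{t+1}(2BP^{(1)}W)|\le2\langle h_t,V_{d-r}^{d-1}\rangle=H(d-k)-H(d-r).$$

Adding the bounds again gives (A.11). Induction over the holding periods proves (A.4) for all $t$. ∎

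**Proof of Corollary 2.2:** Suppose that $r=\max_{\tau\le n<2\tau}\rho\|\mathbf L^n\|^{1/n}<1$. Every $n\ge\tau$ is a sum of integers in $[\tau,2\tau)$, so $\rho^n\|\mathbf L^n\|\le r^n$ for all $n\ge\tau$. The product in (2.2) consists of powers of $\mathbf L$ separated by the isometry $\mathbf J$. All the exponents, except possibly the first and last, are at least $\tau$. This gives $|x_t|\le Cr^t$.

Conversely, $\mathbf L^n\mathbf J$ is symmetric, so $\|(\mathbf L^n\mathbf J)^l\|=\|\mathbf L^n\|^l$. If $\rho^n\|\mathbf L^n\|\ge1$, the extremal response with a switch every $n$ steps does not tend to zero. ∎

**Proof of Theorem 3.1:** Since $\rho_q\uparrow\rho_0$, it is enough to treat $\rho<\rho_q$ with $q>0$.

Generate the $I_t$ from independent uniform variables $U_t$, independent of the noise, in such a way that $I_t=I_{t-1}$ whenever $U_t>p$. Given the initial lag vector $\mathbf x$, linearity along the realized sequence of components gives

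$$X_t=\sum_{s=1}^t\psi_{t,s}\xi_s,\qquad|\xi_s|\le C\big(1+|\varepsilon_s|+\|\mathbf x\|\mathbb 1\{s\le d\}\big).\tag{A.13}$$

Here $\psi_{t,s}$ is the response at time $t$ to an impulse at time $s$, and the initial values have been absorbed into $\xi_1,\dots,\xi_d$.

Apply Theorem 2.1 on each sample path, permitting switches at the times when $U_t\le p$. It bounds $|\psi_{t,s}|$ by a function of the uniform variables alone. This bound is independent of the noise, and its $q$-th moment is at most $Cr^{t-s}$ for some $r<1$. Minkowski's inequality if $q\ge1$, and subadditivity if $q<1$, now give

$$\mathbb E\|\mathbb X_t\|^q\le Cr^t\|\mathbf x\|^q+C,\qquad t\ge d.\tag{A.14}$$

Let $\mathsf P$ be the transition kernel and put $\mathcal V(i,\mathbf x)=1+\|\mathbf x\|^q$. For some $n\ge d$ we have $\mathsf P^n\mathcal V\le\frac12\mathcal V+C$. Moreover, $\mathsf P^n$ has a density that is bounded away from zero on compact sets. It is therefore irreducible and aperiodic, and the sublevel sets of $\mathcal V$ are small.

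Under these conditions the geometric drift theorem [12, Theorems 15.0.1 and 16.0.1] gives a unique invariant law $\mu$ for $\mathsf P^n$, with $\mu(\mathcal V)<\infty$ and geometric convergence from every state. The law $\mu\mathsf P$ is also invariant for $\mathsf P^n$, and so equals $\mu$. Since $\mathsf P$ contracts total variation, the convergence extends to all times. ∎

**Proof of Proposition 3.3:** (i) We use the standard Kronecker argument for non-negative matrices (cf. [3]). The norm of a non-negative matrix is comparable to the sum of its entries. Also, $\mathbb E(\mathbf 1^T\mathbf N_n\cdots\mathbf N_1\mathbf 1)^q$ is the sum of the entries of $(\mathbb E\mathbf N_1^{\otimes q})^n$. This proves the first assertion.

For (3.1), it suffices to find a positive eigenvector of $\mathbb E\mathbf N_1=\mathbf L((1-p)\mathbf I+p\mathbf J)$. If $p>1/2$, put

$$\omega=\sqrt{2p-1},\quad\alpha=\frac{\arctan\omega}{d},\quad\varphi_k=(2k-1-d)\alpha,\quad v_k=\cos\varphi_k+\frac{\sin\varphi_k}{\omega}.$$

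Then $v_k>0$, because $|\varphi_k|<d\alpha$. The vector $\mathbf f=((1-p)\mathbf I+p\mathbf J)\mathbf v$ has entries $\cos\varphi_k-\omega\sin\varphi_k$. The numbers $y_j=\cos((2j-d)\alpha)+\omega^{-1}\sin((2j-d)\alpha)$ satisfy

$$y_0=0,\qquad y_k-y_{k-1}=\frac{2\sin\alpha}\omega f_k,\qquad\frac{y_{k-1}+y_k}2=v_k\cos\alpha.$$

Hence $\mathbf{Lf}=(\omega\cot\alpha)\mathbf v$, as required.

If $p<1/2$, the same calculation applies with $\omega$ and $\alpha$ purely imaginary, and $\mathbf v$ is still real and positive. If $p=1/2$, the vector $v_k=2k-1$ has eigenvalue $d$.

(ii) When $p=1$, every $\mathbf N_t$ equals the symmetric matrix $\mathbf{LJ}$. Its norm is its spectral radius, which is $\cot(\pi/(4d))$ by (i).

(iii) The first column of $\mathbf L^n$ lists the first $d$ Taylor coefficients of $((1+y)/(1-y))^n$, and $(\mathbf L-\mathbf I)^d=0$. Therefore

$$\frac{n^{d-1}}{(d-1)!}\le(\mathbf L^n\mathbf J)_{dd}\le\|\mathbf L^n\mathbf J\|\le C_d\,n^{d-1}.$$

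By non-negativity, the logarithm of the norm of $\mathbf L^{n_l}\mathbf J\cdots\mathbf L^{n_1}\mathbf J$ is $(d-1)\sum_i\log n_i+O(l)$. The holding times $n_i$ are independent and geometric with mean $1/p$, so $\mathbb E\log n_i=\log(1/p)+O(1)$. By the Furstenberg–Kesten theorem [8],

$$\frac1n\log\|\mathbf N_n\cdots\mathbf N_1\|\to-\log\rho_0\qquad\text{almost surely.}\tag{A.15}$$

The law of large numbers completes the proof. ∎

**Proof of Theorem 3.2:** (i) Start from any initial law, and condition on the initial state and the sequence of components. Then $X_t$ is Gaussian, with variance at least $\psi_{t,1}^2$. The two components are interchanged by $x_t\mapsto(-1)^tx_t$. So, whichever of them comes first, $|\psi_{t,1}|$ is distributed as $\rho^{t-1}\boldsymbol\beta^T\mathbf N_{t-1}\cdots\mathbf N_1\mathbf 1$.

If $\rho>\rho_0$, then (A.15) shows that $|X_t|\to\infty$ in probability, which excludes stationarity. If $\rho>\rho_q$, recall that an absolute moment of a Gaussian variable with given variance is smallest when the mean is zero. Hence

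$$\mathbb E|X_t|^q\ge\mathbb E|\varepsilon_1|^q\;\mathbb E|\psi_{t,1}|^q\to\infty.$$

(ii) Put $\lambda=\rho\|\mathbf L\|>1$. Let $\mathbf v$ be the positive eigenvector of $\mathbf{LJ}$ found above. Since $d\ge2$, we have $\mathbf{Jv}\ne\mathbf v$. Thus

$$\mathbf v_1=\mathbf{Jv},\qquad\mathbf v_2=\mathbf v,\qquad\mathbf v_3=-\mathbf{Jv},\qquad\mathbf v_4=-\mathbf v$$

are distinct vectors of equal length. Their indices will be read modulo 4.

Give components 1 and 3 the polynomial $(1-\rho B)^d$, and components 2 and 4 the polynomial $(1+\rho B)^d$. Take zero intercepts and unit variances. The coordinates $u_k(t)=V_{k-1}^{d-1}(\rho B)X_t$ form an invertible linear function of $\mathbb X_t$. As in (A.3),

$$\mathbf u(t)=\mathbf M_{I_t}\mathbf u(t-1)+\varepsilon_t\mathbf 1,\qquad\mathbf M_1=\mathbf M_3=\rho\mathbf L,\quad\mathbf M_2=\mathbf M_4=-\rho\mathbf L^T.$$

Here $\|\mathbf M_j\|=\lambda$ and $\mathbf M_j\mathbf v_j=\lambda\mathbf v_{j+1}$. Choose the logit weights $g_j\propto\exp(\mathbf v_j^T\mathbf u)$.

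Start with $\|\mathbf u(0)-K\mathbf v_1\|<1$. Let $\tilde{\mathbf u}(t)$ be the process obtained by using the components cyclically, in the order $1,2,3,4$. Then

$$\|\lambda^{-t}\tilde{\mathbf u}(t)-K\mathbf v_{t+1}\|\le1+\sqrt d\sum_{s\ge1}\lambda^{-s}|\varepsilon_s|.$$

On an event $\mathcal E$ of positive probability, the right side is at most a constant not depending on $K$. Take $K$ large. Then, on $\mathcal E$, the process $\tilde{\mathbf u}(t)$ grows exponentially, and the score of component $t+1$ exceeds every other score by at least $\lambda^t$.

The probability that $\mathcal E$ occurs and the model follows the cyclic order forever is therefore at least

$$\mathbb P(\mathcal E)\prod_{t\ge0}\big(1+3e^{-\lambda^t}\big)^{-1}>0.$$

The open set of starting points used here can be reached in $d$ steps from every state. Finally, under a stationary law the event $\|\mathbb X_t\|\to\infty$ would have probability zero, by Fatou's lemma. So there is no stationary law. ∎

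**Proof of Theorem 3.4:** The second assertion is Theorem 3.2(i) with $p=1/2$ and $q=1$.

For the first, rescale the components to lie in $\mathcal S_d$ and return to (A.3). The numbers $G_i(P)$ lie in $[-1,1]$ and are non-decreasing in $i$. In particular,

$$|\mathbf A(P)_{ki}|\le1+\operatorname{sgn}(k-i)\,G_i(P).$$

Let $\bar G_i$ be the average of $G_i(P)$ under the constant weights, and put $\mathbf K_{ki}=1+\operatorname{sgn}(k-i)\bar G_i$. The components are chosen independently, so

$$\mathbb E|\psi_{t,s}|\le\rho^{t-s}\boldsymbol\beta^T\mathbf K^{t-s}\mathbf 1.$$

Let $\gamma$ be the spectral radius of the non-negative matrix $\mathbf K$. Choose a corresponding left eigenvector $\mathbf w\ge0$ with $\sum_iw_i=1$. Then

$$\gamma w_i=1-\bar G_i\,c_i,\qquad\text{where }c_i=\sum_kw_k\operatorname{sgn}(i-k).$$

Both $\bar G_i$ and $c_i$ are non-decreasing in $i$, and $\sum_iw_ic_i=0$ by antisymmetry. Chebyshev's sum inequality gives $\sum_iw_i\bar G_ic_i\ge0$. Consequently

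$$\frac\gamma d\le\gamma\sum_iw_i^2=1-\sum_iw_i\bar G_ic_i\le1.$$

Thus $\mathbb E|\psi_{t,s}|$ decays geometrically in $t-s$ when $\rho<1/d$. The $\psi_{t,s}$ are independent of the noise, so (A.13) gives (A.14) with $q=1$. The rest of the proof of Theorem 3.1 applies unchanged. ∎
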